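\documentclass[prd,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{D_\mathrm{KL}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\loss}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Worst-Case Precision Limits for Posterior Samples within Hierarchical Inference of Signals in Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Population analyses often see each event only through samples from its posterior.
We determine, up to factors $N^{o(1)}$, how many samples per event are needed to reproduce the exact hierarchical posterior for $N$ events, when the samples may be processed in any way and the population model is the least favorable one.
We assume a smooth, compact family of signals with a free amplitude, Gaussian noise, known matched-filter selection, and independent samples.
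The answer is the reciprocal of the smallest eigenvalue of the waveform covariance that exceeds $N^{-1\pm o(1)}$.
If the waveforms span finitely many dimensions, the requirement diverges, but only as $N^{o(1)}$.
If they span infinitely many, $N^{1+o(1)}$ samples suffice and $N^{1-o(1)}$ are necessary along a sequence of catalog sizes.
When the infinite spectrum has no large gaps, they are necessary for all large $N$.
In that case, $N$ events with $m\le N$ samples each determine the population's mean waveform, in the minimax sense, only as well as about $\sqrt{Nm}$ events with their full data.
In contrast, $N^\eps$ samples suffice for every $\eps>0$ if each is stored with its likelihood value.
The results are asymptotic, and the polynomial lower bounds use populations in which the amplitude is correlated with the other parameters.
\end{abstract}

\maketitle

\section{Introduction}

A catalog of gravitational-wave (GW) detections is usually analyzed in two stages.
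The data for each event are first reduced to samples from a reference posterior, and those samples then stand in for the data in every later study of the population~\cite{Mandel2019,Thrane2019}.
Whoever produces the catalog must therefore choose the number of samples per event, $m$, without knowing which population models will be tried.
Our goal is to find how $m$ must grow with the number of events, $N$, so that no such study is harmed.

Essick and Farr~\cite{Essick2022} examined the variance of the usual Monte Carlo estimate of the likelihood.
They argued that $m\propto N$ is sufficient, but that a constant $m$ is enough once the contraction of the population posterior is taken into account, and they checked this in a one-dimensional Gaussian model.
Talbot and Golomb~\cite{Talbot2023} found numerically that the relevant variance grows with $N$ at fixed $m$, about linearly for a spline model.
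Heinzel and Vitale~\cite{Heinzel2025} measured the error with a Kullback--Leibler divergence and found that flexible models tend to need the stricter criterion.
Even in regular parametric problems, the bias of a simulated likelihood generally calls for $m\gg\sqrt N$~\cite{Lee1995}.

Each of these results concerns a particular estimator.
They leave open whether a better use of the same samples, such as a density fit~\cite{Golomb2022,DeSanti2026}, could remove the growth altogether.
Ref.~\cite{Essick2022} supplies the framework for deciding this.
It treats the samples as a noisy encoding of the data and writes down their exact likelihood.
It also warns that analysts will turn to finer population models as catalogs grow.
We combine these two ideas and ask how much information the samples lose in the worst population model, when they are used optimally.
We know of no earlier answer to this question.

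Briefly, for smooth signals with a free amplitude in Gaussian noise, the answer is fixed by the spectrum of the waveform family.
Waveforms that span finitely many dimensions need only $N^{o(1)}$ samples, although no constant is enough.
Waveforms that span infinitely many, with no large gaps in the spectrum, need $N^{1+o(1)}$.
The linear scaling is then a property of the samples themselves, and no estimator avoids it for all population models.
It is avoided by keeping the likelihood value with each sample.

Sec.~\ref{sec:formalism} states our assumptions and defines the lost information.
Sec.~\ref{sec:requirements} gives the general requirement, derives the effective size of a catalog with too few samples, and works through a toy model.
Sec.~\ref{sec:values} treats samples stored with likelihood values, and Sec.~\ref{sec:discussion} discusses the implications.
The Appendices contain the proofs of the three theorems.

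\section{Formalism}
\label{sec:formalism}

\subsection{Signals, Noise, and Selection}
\label{sec:assumptions}

The following assumptions hold throughout.

\emph{Signals.}
The single-event parameters $\theta=(a,\vartheta)$ range over $\Theta=[a_0,a_1]\times[0,1]^{d-1}$ with $0<a_0<a_1$.
The whitened signal is
\begin{equation}
h(\theta)=a\,w(\vartheta),
\end{equation}
where $w$ is an infinitely differentiable, nowhere vanishing map into a real separable Hilbert space.
For GWs, the amplitude $a$ is the inverse luminosity distance.
We write $R=\sup|h|$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of the uncentered waveform covariance $\int d\vartheta\,w\otimes w$, and let $e_j$ be orthonormal eigenvectors.
This is the singular value decomposition used to compress template banks~\cite{Cannon2010}.
With $w_j=\langle e_j,w\rangle$ and $h_j=aw_j$,
\begin{equation}
\int d\vartheta\,w_jw_k=\lambda_j\delta_{jk}.
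\label{eq:orthogonal}
\end{equation}
The number of these eigenvalues, which is the dimension spanned by the waveforms, is the \emph{rank}.

\emph{Noise.}
The data for an event are $x_j=h_j(\theta)+n_j$ with independent standard normal $n_j$.
Components orthogonal to all waveforms play no role.
Relative to the law $\gamma$ of pure noise, the likelihood is
\begin{equation}
L_\theta(x)=\exp\Big(\sum_jh_j(\theta)x_j-\tfrac12|h(\theta)|^2\Big).
\end{equation}

\emph{Selection.}
Let $s(x)\in\{0,1\}$ indicate detection.
Either every event is detected, or $s(x)=1$ exactly when $\sup_{v\in\mathcal B}\langle v,x\rangle>\rho_*$.
Here $\rho_*>0$, and the template bank $\mathcal B$ is any nonempty set of normalized waveforms $w(\vartheta)/|w(\vartheta)|$.
The waveforms and the selection rule are known exactly.

\emph{Samples.}
The reference prior has a density $\pi$ that is bounded above and away from zero.
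Each detection is summarized by $S=(\theta_1,\ldots,\theta_m)$, drawn independently from the posterior proportional to $L_\theta(x)\pi(\theta)$.

\subsection{Information Lost by a Catalog of Samples}

A \emph{population} is any probability measure $G$ on $\Theta$, so narrow peaks, sharp edges, and point masses are allowed.
Its single-event evidence and selection function are
\begin{equation}
\Z_G(x)=\int L_\theta(x)\,G(d\theta),\qquad \mathcal E_G=\int s\,\Z_G\,d\gamma .
\end{equation}
The data of a detection have the law $P_G=sF_G\gamma$, where $F_G=\Z_G/\mathcal E_G$.
We write $Q_G$ for the resulting law of $S$, which is the generative likelihood of Ref.~\cite{Essick2022} with selection included.
A catalog consists of $N$ independent detections, with data $\mathbf X$ and samples $\mathbf S$.
Fixing $N$ corresponds to marginalizing over the rate with a log-uniform prior.

A \emph{population model} $\Pi$ is any prior distribution over populations, such as the one induced by a family $p(\theta|\Lambda)$ and a prior for $\Lambda$.
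The information lost by the samples is
\begin{equation}
\loss_\Pi(N,m)=\E\,\KL\big(\Pi(\cdot|\mathbf X)\,\big\|\,\Pi(\cdot|\mathbf S)\big)=I(G;\mathbf X|\mathbf S)=I(G;\mathbf X)-I(G;\mathbf S),
\label{eq:loss}
\end{equation}
where $G\sim\Pi$ and $I$ denotes mutual information in nats.
Any other approximate posterior $\hat\Pi(\cdot|\mathbf S)$ does worse, because its expected divergence from $\Pi(\cdot|\mathbf X)$ equals
\begin{equation}
\loss_\Pi(N,m)+\E\,\KL\big(\Pi(\cdot|\mathbf S)\,\big\|\,\hat\Pi(\cdot|\mathbf S)\big).
\end{equation}
A lower bound on $\loss_\Pi$ thus applies to Monte Carlo sums, their bias corrections, and any density estimator trained on the samples alone.

The loss cannot increase with $m$.
We define the required number of samples as
\begin{equation}
m_*(N)=\min\Big\{m\ge1:\ \sup_\Pi\loss_\Pi(N,m)\le\tfrac12\Big\}.
\end{equation}
Any tolerance strictly between $0$ and $\ln2$ gives the same results.

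\section{General Precision Requirements}
\label{sec:requirements}

A heuristic count suggests the answer.
Changing the population can move the mean of $x_j$ by about $\sqrt{\lambda_j}$, and $N$ events can detect this if $N\lambda_j\gg1$.
However, $x_j$ enters the log-posterior multiplied by $h_j(\theta)$, which is also of order $\sqrt{\lambda_j}$.
The samples therefore reveal $x_j$ only if $m\lambda_j\gg1$.
The eigenvalue is paid for twice, much as in a two-step Gibbs sampler~\cite{Liu1994}.
This leads us to define
\begin{equation}
\kappa(N)=\max\big(\{1\}\cup\{1/\lambda_j:\lambda_j\ge1/N\}\big).
\end{equation}

\begin{theorem}
\label{thm:main}
Under the assumptions of Sec.~\ref{sec:assumptions}, the following hold for each $\eps\in(0,1)$ as $N\to\infty$.
\begin{enumerate}
\item[(a)] If $m\ge N^{\eps}\kappa(N^{1+\eps})$, then $\sup_\Pi\loss_\Pi(N,m)\le N^{-\eps/2}$ for all large $N$.
\item[(b)] If $m\le N^{-\eps}\kappa(N^{1-\eps})$, there are two populations, depending on $N$ and with densities between $1/2$ and $3/2$ times the uniform density, that the data distinguish with error probability $o(1)$. The laws of their sample catalogs $\mathbf S$ differ by $o(1)$ in total variation. With equal prior weights, $\loss_\Pi\to\ln2$.
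\item[(c)] $m_*(N)\to\infty$.
\end{enumerate}
In particular, for all large $N$,
\begin{equation}
N^{-\eps}\kappa(N^{1-\eps})\le m_*(N)\le\big\lceil N^{\eps}\kappa(N^{1+\eps})\big\rceil .
\label{eq:main}
\end{equation}
\end{theorem}

The heuristic hides the main difficulty.
The evidence $\Z_G$ is nonlinear in $x$.
A change in the population that moves a weak component $x_j$ will generally also change the higher moments of the strong components, which the samples do record.
Appendix~\ref{sec:lower} uses the amplitude to cancel those moments.
It also shows that the detection threshold does not leak the hidden component.
The populations in (b) have bounded importance weights, so the effect is not caused by poor overlap with the reference prior.
In fact, the proof of (b) applies to every reference prior.

We call the spectrum \emph{gapless} if the rank is infinite and $\ln\lambda_{j+1}/\ln\lambda_j\to1$.
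This holds, for example, if $-\ln\lambda_j\sim cj^\alpha$ for some $c,\alpha>0$.

\begin{corollary}
If the rank is finite, then $m_*(N)=N^{o(1)}$.
If it is infinite, then $\limsup_N\ln m_*(N)/\ln N=1$.
If the spectrum is gapless, then $m_*(N)=N^{1+o(1)}$.
\end{corollary}

\begin{proof}
We always have $\kappa(N)\le N$.
For finite rank, $\kappa$ is bounded.
For infinite rank, apply the lower bound in Eq.~\ref{eq:main} at $N=\lceil\lambda_j^{-1/(1-\eps)}\rceil$ and let $j\to\infty$.
For a gapless spectrum, $\kappa(N)=N^{1-o(1)}$.
In each case $\eps$ is arbitrary.
\end{proof}

Distinct time shifts of a nonzero finite-energy signal are linearly independent.
A family of band-limited transients with an unknown arrival time therefore has infinite rank.
The toy model of Ref.~\cite{Essick2022}, restricted to a bounded interval, has rank one, so it cannot display the polynomial requirement.

\subsection{The Effective Size of a Catalog}

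We next ask what a catalog is worth when $m$ is too small.
Consider the population's mean waveform
\begin{equation}
\bar h(G)=\int h(\theta)\,G(d\theta).
\end{equation}
Let $\mathrm{MSE}_\mathrm{data}(N)$ and $\mathrm{MSE}_\mathrm{samp}(N,m)$ denote $\inf_{\hat h}\sup_G\E|\hat h-\bar h(G)|^2$ for estimators based on $\mathbf X$ and on $\mathbf S$, respectively.

\begin{theorem}
\label{thm:root}
Under the assumptions of Sec.~\ref{sec:assumptions}, suppose that the spectrum is gapless.
Then, uniformly over $1\le m\le N$,
\begin{equation}
\mathrm{MSE}_\mathrm{data}(N)=\frac{N^{o(1)}}{N},\qquad \mathrm{MSE}_\mathrm{samp}(N,m)=\frac{N^{o(1)}}{\sqrt{Nm}} .
\label{eq:root}
\end{equation}
Moreover, there is one population model $\Pi_0$, independent of $N$ and $m$, whose densities all lie between $1/2$ and $3/2$ times the uniform density and which has two properties.
Its Bayes risk from the samples is at least $N^{-o(1)}/\sqrt{Nm}$.
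For every $\eps>0$, $\loss_{\Pi_0}(N,m)\to\infty$ whenever $m\le N^{1-\eps}$.
\end{theorem}

Here and below, $o(1)$ in an exponent may have either sign.
For this purpose, then, a catalog of samples is worth about $\sqrt{Nm}$ events.
With a constant $m$, the root-mean-square error falls as $N^{-1/4}$ instead of $N^{-1/2}$.
The model $\Pi_0$ shows that the loss does not require an analyst who changes models as the catalog grows.
One fixed, flexible model suffers it.

\subsection{Periodic Toy Model}

Consider a periodic signal with unknown amplitude and phase,
\begin{equation}
w(\vartheta)=\sum_{k=1}^{k_{\max}}q^k\big(f_k\cos2\pi k\vartheta+f_k'\sin2\pi k\vartheta\big),
\end{equation}
where $0<q<1$, the vectors $f_k,f_k'$ are orthonormal, and $k_{\max}\le\infty$.
Each $q^{2k}/2$ is a double eigenvalue.
The constants in parts (a) and (b) of Theorem~\ref{thm:main} depend on $w$ only through $\inf|w|$ and bounds on its derivatives.
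Hence, uniformly in $k_{\max}$,
\begin{equation}
m_*(N)=N^{o(1)}\min\{N,\ q^{-2k_{\max}}\}.
\end{equation}
Both proposed scalings appear, up to subpolynomial factors.
The requirement grows linearly until the catalog can detect the weakest harmonic, and it levels off afterward.
For $k_{\max}=\infty$ the spectrum is gapless, the growth never stops, and Theorem~\ref{thm:root} applies.

\section{Samples Stored with Likelihood Values}
\label{sec:values}

The samples lose information because they convey the height of the posterior only through how often they visit each region.
A sampler, however, computes that height at every point it returns.

\begin{theorem}
\label{thm:values}
Under the assumptions of Sec.~\ref{sec:assumptions}, suppose that each sample $\theta_l$ is stored with $\ln L_{\theta_l}(x)$, up to an additive constant for each event.
Define the loss by Eq.~\ref{eq:loss} with this record in place of $S$.
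For every $\eps\in(0,1)$ and all large $N$, any $m\ge N^\eps$ makes the loss at most $N^{-\eps/2}$ in every population model.
\end{theorem}

One extra number per sample thus lowers the requirement from $N^{1+o(1)}$ to $N^{o(1)}$ for a gapless spectrum.
The proof also shows that it is enough to publish the $N^{o(1)}$ filter outputs $x_j$ with $\lambda_j\ge N^{-1-\eps}$.
Population inference from evaluated likelihoods is already in use~\cite{Wysocki2019}, and Ref.~\cite{Adamcewicz2026} advocates sample-free representations of each event.
Theorems~\ref{thm:main} and~\ref{thm:values} show that such methods have access to information that the samples alone do not contain.

\section{Discussion}
\label{sec:discussion}

For smooth signals with a free amplitude in Gaussian noise, we obtained the following worst-case requirements.
\begin{itemize}
\item No constant number of posterior samples per event serves all population models.
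\item Up to subpolynomial factors, the number needed is the reciprocal of the smallest detectable eigenvalue of the waveform covariance. For a gapless spectrum it is linear in the catalog size.
\item A subpolynomial number suffices if the likelihood values are kept.
\end{itemize}

These results have limits.
They concern the least favorable model, and they do not say that a fixed, low-dimensional model of the kind studied in Ref.~\cite{Essick2022} loses much information.
The polynomial lower bounds use fine correlations between the amplitude and the other parameters, so they need not hold for models that fix the distance distribution.
We have not shown that any particular compact-binary family is gapless.
For such a family, infinite rank gives the linear requirement along a sequence of catalog sizes.
The factors $N^{o(1)}$ may be very large for loud signals in many dimensions, so we do not give sample counts for current catalogs.
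Finally, the upper bounds concern information and not computing time, and we have not included uncertainty from injections.

In practice, we suggest that catalogs always include likelihood values with their samples, and that flexible population analyses make use of them.
A better density estimate of the samples can reduce the error of a Monte Carlo sum, but it remains subject to Theorems~\ref{thm:main} and~\ref{thm:root}.

\begin{thebibliography}{99}
\bibitem{Mandel2019} I. Mandel, W. M. Farr, and J. R. Gair, Mon. Not. R. Astron. Soc. \textbf{486}, 1086 (2019).
\bibitem{Thrane2019} E. Thrane and C. Talbot, Publ. Astron. Soc. Aust. \textbf{36}, e010 (2019).
\bibitem{Essick2022} R. Essick and W. M. Farr, arXiv:2204.00461 (2022).
\bibitem{Talbot2023} C. Talbot and J. Golomb, Mon. Not. R. Astron. Soc. \textbf{526}, 3495 (2023), arXiv:2304.06138.
\bibitem{Heinzel2025} J. Heinzel and S. Vitale, arXiv:2509.07221 (2025).
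\bibitem{Lee1995} L.-F. Lee, Econometric Theory \textbf{11}, 437 (1995).
\bibitem{Golomb2022} J. Golomb and C. Talbot, Astrophys. J. \textbf{926}, 79 (2022).
\bibitem{DeSanti2026} F. De Santi, D. Gerosa, and M. Mould, arXiv:2611.17428 (2026).
\bibitem{Cannon2010} K. Cannon \emph{et al.}, Phys. Rev. D \textbf{82}, 044025 (2010).
\bibitem{Liu1994} J. S. Liu, W. H. Wong, and A. Kong, Biometrika \textbf{81}, 27 (1994).
\bibitem{Wysocki2019} D. Wysocki, J. Lange, and R. O'Shaughnessy, Phys. Rev. D \textbf{100}, 043012 (2019).
\bibitem{Adamcewicz2026} C. Adamcewicz, H. McDougall, P. D. Lasky, and E. Thrane, arXiv:2606.14229 (2026).
\bibitem{Janson1997} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997).
\bibitem{Jung2026} J. Jung and C. Gao, arXiv:2602.03202 (2026).
\bibitem{Yang1999} Y. Yang and A. Barron, Ann. Statist. \textbf{27}, 1564 (1999).
\bibitem{Wendland2005} H. Wendland, \emph{Scattered Data Approximation} (Cambridge University Press, 2005).
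\bibitem{Lepski1999} O. Lepski, A. Nemirovski, and V. Spokoiny, Probab. Theory Relat. Fields \textbf{113}, 221 (1999).
\bibitem{Nazarov2003} F. Nazarov, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1807} (Springer, 2003), p.~169.
\end{thebibliography}

\appendix

\section{Basic Estimates}
\label{sec:basic}

The constants $c,C>0$ may change between occurrences.
They depend only on $d$, $a_0$, $a_1$, $\rho_*$, the bounds on $\pi$, $\inf|w|$, bounds on the derivatives of $w$, and any fixed exponents.
We write $A\lesssim A'$ for $A\le N^{o(1)}A'$, with the same uniformity, and take $N$ large.
For functions of $x$, $\|\cdot\|_q$ is the norm of $L^q(\gamma)$.
For two populations, we set $K=\KL(P_G\|P_{G'})$ and $K_S=\KL(Q_G\|Q_{G'})\le K$.

\subsection{Consequences of Smoothness}

For every $p\ge0$ and $\delta>0$,
\begin{equation}
\sum_j\lambda_j^\delta\le C,\qquad \|h_j\|_{C^p}\le C\lambda_j^{1/2-\delta}.
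\label{eq:smooth}
\end{equation}
Indeed, piecewise Taylor polynomials of degree less than $p$ on a mesh $\beta$ approximate $w$ to within $C\beta^p$, and they span at most $C\beta^{-d}$ dimensions.
As $p$ is arbitrary, $\lambda_j$ decays faster than any power of $j$.
The second bound follows from $\|w_j\|_{L^2}=\lambda_j^{1/2}$ and the Gagliardo--Nirenberg inequality $\|f\|_{C^p}\le C\|f\|_{L^2}^{1-2\delta}\|f\|_{C^{p'}}^{2\delta}$, valid for $\delta<1/2$ and large enough $p'$.

Define
\begin{equation}
b_j=\sup_\Theta|h_j|\ge a_0\lambda_j^{1/2},\qquad B_p(x)=1+R^2+\sum_j\|h_j\|_{C^p}|x_j|,\qquad B=B_0 .
\end{equation}
By Eq.~\ref{eq:smooth} and Jensen's inequality, $\int e^{cB_p^2}d\gamma\le C$.
Considering a single template shows that $c\le\mathcal E_G\le1$.
Consequently,
\begin{equation}
|\ln L_\theta|\le B,\qquad \|L_\cdot(x)\|_{C^p}\le CB_p^{\,p}e^B,\qquad e^{-B}\le F_G\le Ce^B .
\label{eq:envelope}
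\end{equation}
Let $\Omega_p=\{B_p\le(\ln N)^{2/3}\}$.
On this set $e^{CB_p}\lesssim1$.
The probability of its complement under $P_G$ decays faster than any power of $N$, uniformly in $G$.

For $\delta>0$, the \emph{$\delta$-grid} divides $\Theta$ into $\beta^{-d}$ congruent boxes, where $1/\beta=\lceil N^\delta\rceil$.
With this grid we always take $p=\lceil2/\delta\rceil$, so that $\beta^p\le N^{-2}$.
Let $\mathsf P$ be the orthogonal projection of $L^2(d\theta)$ onto functions that are polynomials of degree less than $p$ on each box.
Its kernel is symmetric, and
\begin{equation}
|\mathsf P(\theta,\theta')|\le C\beta^{-d},\qquad \sup_\Theta|f-\mathsf Pf|\le CN^{-2}\|f\|_{C^p}.
\label{eq:projection}
\end{equation}

\subsection{Comparison of Distances between Populations}

We use standard facts about the Wiener chaos expansion~\cite{Janson1997}.
For a signed measure $\nu$ with total variation $\|\nu\|$, the function $u=\int L_\theta\,d\nu$ is a sum of orthogonal polynomials $u_k$ of degree $k$, with
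\begin{equation}
u_0=\nu(\Theta),\qquad u_1=\Big\langle\int h\,d\nu,\,x\Big\rangle,\qquad \|u_k\|_2=\frac{|\int h^{\otimes k}d\nu|}{\sqrt{k!}}\le\frac{\|\nu\|R^k}{\sqrt{k!}} .
\label{eq:chaos}
\end{equation}
The $n$th derivative, in Hilbert--Schmidt norm, obeys $\|\,|D^nu_k|\,\|_2\le k^{n/2}\|u_k\|_2$.
Every polynomial $f$ of degree at most $k$ obeys the hypercontractive bounds $\|f\|_4\le3^{k/2}\|f\|_2$ and $\|f\|_2\le3^k\|f\|_1$.

The truncation in the next lemma follows the argument of Jung and Gao~\cite{Jung2026} for finite-dimensional Gaussian mixtures.
We need a version that is free of the dimension and allows selection.

\begin{lemma}
\label{lem:compare}
Let $u=F_G-F_{G'}$, $U=\sum_{n\ge0}|D^nu|/n!$, and $\tau=\|su\|_1$.
Then
\begin{equation}
\|U\|_2+\|u\|_4+|\bar h(G)-\bar h(G')|\lesssim\tau+N^{-2},\qquad \tfrac12\tau^2\le K\le C\|\Z_G-\Z_{G'}\|_4^2 .
\end{equation}
\end{lemma}

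\begin{proof}
Here $u=\int L_\theta\,d\nu$ with $\|\nu\|\le C$.
Take $k=\lceil5\ln N/\ln\ln N\rceil$, so that $C^k\lesssim1$ and $k!=N^{5+o(1)}$, and let $f=\sum_{l\le k}u_l$.
By Eq.~\ref{eq:chaos}, $\sum_{l>k}3^l\|u_l\|_2\le N^{-2}$.
Both $\|U\|_2$ and $\|u\|_4$ are at most $\sum_l3^l\|u_l\|_2$, so both are $\lesssim\|f\|_2+N^{-2}$.

We claim that $\|f\|_1\le C^k\|sf\|_1$.
This is trivial without selection.
Otherwise, fix a template $v$ and condition on the components of $x$ orthogonal to it.
Then $f$ is a polynomial of degree at most $k$ in $t=\langle v,x\rangle$, and $s=1$ on the interior of the interval $A=[\rho_*,\rho_*+\sqrt k]$.
Expanding in Legendre polynomials on $A$ gives
\begin{equation}
|f(t)|\le C^k\big(1+|t|/\sqrt k\big)^k\int_A|f|\,dt'\le C^ke^{\sqrt k|t|}\int_A|f|\,dt' .
\end{equation}
The Gaussian mean of $e^{\sqrt k|t|}$ is at most $2e^{k/2}$, and the Gaussian density on $A$ is at least $C^{-k}$.
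This proves the claim.
Hence $\|f\|_2\le C^k\|sf\|_1\lesssim\tau+N^{-2}$.

The chaos coefficients of $F_G$ of orders zero and one are $1/\mathcal E_G\ge1$ and $\bar h(G)/\mathcal E_G$.
Taking their ratio gives $|\bar h(G)-\bar h(G')|\le C\|u\|_2$.
The bound $\tau^2\le2K$ is Pinsker's inequality.
Finally, $K\le\int u^2/F_{G'}\,d\gamma\le C\|u\|_4^2$ by Eq.~\ref{eq:envelope}, and $\|u\|_4\le C\|\Z_G-\Z_{G'}\|_4$ because $|\mathcal E_G-\mathcal E_{G'}|\le\|\Z_G-\Z_{G'}\|_1$.
\end{proof}

\subsection{Total Information in a Catalog}

The laws $P_G$ form a convex set: a mixture of them is $P_{\hat G}$, with $\hat G$ proportional to the same mixture of the measures $G/\mathcal E_G$.
The same holds for the laws $Q_G$.

\begin{lemma}
\label{lem:capacity}
For every population model, $I(G;\mathbf X)\lesssim1$.
There are estimators $\hat G(\mathbf X)$ and $\tilde G(\mathbf S)$ such that, uniformly in $G$ and $m$,
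\begin{equation}
\E\,\KL(P_G\|P_{\hat G})\lesssim\frac1N,\qquad \E\,\KL(Q_G\|Q_{\tilde G})\lesssim\frac1N,\qquad \E|\bar h(\hat G)-\bar h(G)|^2\lesssim\frac1N .
\end{equation}
\end{lemma}

\begin{proof}
On each box of a $\delta$-grid, record the moments of $G$ of degree less than $p$, rounded to precision $\beta^d/N$.
By Taylor's theorem and Eq.~\ref{eq:envelope}, two populations with the same record have $\|\Z_G-\Z_{G'}\|_4\le C/N$.
Lemma~\ref{lem:compare} then gives $K_S\le K\le1/N$.
Choose one population for each record that occurs.
The resulting set $\mathcal N$ has $\ln|\mathcal N|\le CN^{\delta d}\ln N$.
Since $\delta$ is arbitrary, we can arrange $\ln|\mathcal N|\lesssim1$.

The rest is the argument of Yang and Barron~\cite{Yang1999}.
Let $M$ be the uniform mixture of the laws $P_{G'}^{\otimes N}$ over $G'\in\mathcal N$.
Then $\KL(P_G^{\otimes N}\|M)\le\ln|\mathcal N|+1$ for every $G$, which bounds $I(G;\mathbf X)$.
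By the chain rule, this divergence is the sum of the risks of the $N$ successive predictive distributions of $M$.
Their average is some $P_{\hat G}$, and by convexity its risk is at most $(\ln|\mathcal N|+1)/N$.
The same construction with $Q_G$ gives $\tilde G$.
The last bound follows from Lemma~\ref{lem:compare}.
\end{proof}

\section{Reconstructing the Data from the Record of an Event}
\label{sec:upper}

Fix $\eps\in(0,1)$ and write $\kappa=\kappa(N^{1+\eps})\le N^2$.
Let $Y$ be any record generated from $x$ by a rule that does not depend on $G$.
We first show that an accurate estimate of the log-likelihood is all that is needed.

\begin{lemma}
\label{lem:decode}
Fix $p$.
Suppose that a function $\hat f$ on $\Theta$ can be computed from $Y$ such that, for every $x\in\Omega_p$,
\begin{equation}
\inf_{c_0\in\mathbb R}\int d\theta\,\big(\hat f(\theta)-\ln L_\theta(x)-c_0\big)^2\le N^{-2\eps/3}/\kappa
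\label{eq:accuracy}
\end{equation}
with conditional probability at least $1-N^{-6}$.
Then, for large $N$, the catalog of records $\mathbf Y$ satisfies $I(G;\mathbf X|\mathbf Y)\le N^{-\eps/2}$ in every population model.
\end{lemma}

\begin{proof}
\emph{Estimating the data.}
Let $J=\{j:\lambda_j\ge N^{-1-\eps}\}$, which has $N^{o(1)}$ elements at most.
Let $\zeta$ be the affine function on $[a_0,a_1]$ with $\int\zeta\,da=0$ and $\int a\zeta\,da=1$.
Set $\hat x_j=0$ for $j\notin J$, and
\begin{equation}
\hat x_j=\frac1{\lambda_j}\int da\,d\vartheta\,\zeta(a)w_j(\vartheta)\Big(\hat f(\theta)+\tfrac12|h(\theta)|^2\Big),\qquad j\in J .
\end{equation}
By Eq.~\ref{eq:orthogonal}, this returns $x_j$ exactly when $\hat f=\ln L+c_0$.
Let $y_j=\hat x_j-x_j$ for $j\in J$, and $y_j=0$ otherwise.
Call an outcome \emph{good} if $x\in\Omega_p$ and Eq.~\ref{eq:accuracy} holds.
The functions $\zeta w_j/\sqrt{\lambda_j}$ are orthogonal and have equal norms.
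For good outcomes, Bessel's inequality therefore gives
\begin{equation}
|y|^2\le\kappa\sum_{j\in J}\lambda_jy_j^2\le CN^{-2\eps/3}\le1 .
\end{equation}

\emph{Estimating a likelihood ratio.}
Fix $G,G'$ and let $\ell=\ln(F_G/F_{G'})=\ln(1+u/F_{G'})$.
The points $\hat x$ and $x+y$ differ only outside $J$, so
\begin{equation}
|\ell(\hat x)-\ell(x+y)|\le V(x)\equiv2\sum_{j\notin J}b_j|x_j|,\qquad \|V\|_2^2\lesssim N^{-1-\eps},
\end{equation}
where the last bound uses Eq.~\ref{eq:smooth}.
For $|y|\le1$, the Taylor series of $u$ gives $|u(x+y)-u(x)|\le|y|U(x)$.
Also, shifting by $y$ changes $\ln F_G$ and $\ln F_{G'}$ by at most $R|y|$.
With Eq.~\ref{eq:envelope}, these facts give
\begin{equation}
|\ell(x+y)-\ell(x)|\le Ce^{3B(x)}|y|\,U(x).
\end{equation}

\emph{The loss for one event.}
Let $\Delta(G,G')$ be $K$ minus the corresponding divergence between the laws of $Y$.
By the chain rule, $\Delta$ is the expected divergence between the conditional laws of $x$ given $Y$ under $G$ and $G'$.
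Taking expectations under $G$, we have $\Delta=\E\big[\ell+\ln\E(e^{-\ell}|Y)\big]$.
For any function $z$ of $Y$, the inequality $\ln t\le t-1$ gives
\begin{equation}
\Delta\le\E\big[e^{z-\ell}-1-(z-\ell)\big]\le\E\big[(z-\ell)^2e^{|z-\ell|}\big].
\end{equation}
Take $z$ to be $\ell(\hat x)$ clipped to $[-t_N,t_N]$, where $t_N=3(\ln N)^{2/3}$.
On $\Omega_p$ we have $|\ell|\le t_N$, so clipping does not increase the error, and both $e^{|z-\ell|}$ and $F_G$ are $\lesssim1$.
The good outcomes thus contribute $\lesssim N^{-2\eps/3}\|U\|_2^2+\|V\|_2^2$.
The other outcomes have probability at most $2N^{-6}$, and the integrand is at most $Ce^{2t_N+4B}$.
By the Cauchy--Schwarz inequality they contribute $\lesssim N^{-3}$.
Lemma~\ref{lem:compare} now yields, uniformly in $G$ and $G'$,
\begin{equation}
\Delta(G,G')\lesssim N^{-2\eps/3}K+N^{-1-\eps}.
\label{eq:one event}
\end{equation}

\emph{The loss for a catalog.}
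Write $x^{(i)}$ and $Y^{(i)}$ for the data and record of event $i$.
Let $P_{G_i}$ be the posterior predictive law under $\Pi$ given $x^{(1)},\ldots,x^{(i-1)}$.
The chain rule gives $\sum_i\E\,\KL(P_G\|P_{G_i})=I(G;\mathbf X)$.

The quantity $I(G;\mathbf X|\mathbf Y)$ is at most the expected divergence from the law of $\mathbf X$ given $(G,\mathbf Y)$ to any conditional law that depends on $\mathbf Y$ alone.
Choose the one that draws each $x^{(i)}$ in turn from $P_{G_i}(\cdot|Y^{(i)})$.
Given $G$, event $i$ is independent of $G_i$.
Therefore
\begin{equation}
I(G;\mathbf X|\mathbf Y)\le\sum_i\E\,\Delta(G,G_i)\lesssim N^{-2\eps/3}I(G;\mathbf X)+N^{-\eps},
\end{equation}
and Lemma~\ref{lem:capacity} completes the proof.
\end{proof}

If the record contains $x_j$ for all $j\in J$, the same proof applies with $y=0$.
This is the statement about filter outputs in Sec.~\ref{sec:values}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
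Use the $\delta$-grid with $\delta=\eps/(8d)$.
The posterior density relative to $\pi$ is $r(\theta)=L_\theta(x)/\Z_\pi(x)$.
For $x\in\Omega_p$, Eq.~\ref{eq:envelope} gives $r\ge e^{-t_N}$ and $\|r\|_{C^p}\lesssim1$.
The estimator
\begin{equation}
\hat r(\theta)=\frac1m\sum_{l=1}^m\frac{\mathsf P(\theta,\theta_l)}{\pi(\theta_l)}
\end{equation}
has conditional mean $\mathsf Pr$.
Apply Hoeffding's inequality to each of its $C\beta^{-d}$ polynomial coefficients, and use Eq.~\ref{eq:projection}.
With conditional probability at least $1-N^{-6}$,
\begin{equation}
\sup_\Theta|\hat r-r|^2\lesssim\beta^{-2d}/m+N^{-4}\lesssim N^{-3\eps/4}/\kappa .
\end{equation}
The function $\hat f=\ln\max(\hat r,e^{-t_N})$ obeys $|\hat f-\ln r|\le e^{t_N}|\hat r-r|$.
It therefore satisfies Eq.~\ref{eq:accuracy}, and Lemma~\ref{lem:decode} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}]
Use the same grid.
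For $x\in\Omega_p$, each box has posterior probability at least $N^{-\eps/8-o(1)}$.
With $m\ge N^\eps$, every box contains a sample with probability at least $1-N^{-6}$.
Keep one sample from each box.

We use a standard norming argument~\cite{Wendland2005}.
Consider a block of $A^d$ boxes, with $A=4dp^2$.
Markov's inequality for derivatives of polynomials shows that a polynomial of degree less than $p$ is bounded on the block by twice its largest absolute value at the retained samples.
Fit such a polynomial to the stored values by least squares.
The Taylor polynomial of $\ln L+c_0$ has residuals at most $C\beta^pB_p$, so the fit differs from it by at most $C\beta^pB_p$ at those samples, and hence throughout the block.
Assign each box to a block containing it, and let $\hat f$ be that block's fit.
Then $\sup|\hat f-\ln L-c_0|\lesssim N^{-2}$, and Lemma~\ref{lem:decode} applies.
\end{proof}

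\section{Changes in the Population that the Samples Miss}
\label{sec:lower}

\subsection{Isolating One Component of the Data}

Moment matching is a standard source of lower bounds in Gaussian models~\cite{Lepski1999}.
Here we apply it to the amplitude alone, in order to isolate the linear term of $L_\theta$.

Let $k_j$ be the least integer $k\ge1$ with $k!\ge\lambda_j^{-4}$.
Then $A^{k_j}\le C\lambda_j^{-\delta}$ for any fixed $A$ and $\delta>0$.
Let $\zeta_j$ be the polynomial of degree at most $k_j$ such that
\begin{equation}
\int_{a_0}^{a_1}a^k\zeta_j(a)\,da=\delta_{k1},\qquad 0\le k\le k_j .
\end{equation}
Explicitly, $\zeta_j=\sum_{l\le k_j}\mathsf p_l'(0)\,\mathsf p_l$, where $\mathsf p_l$ are the orthonormal Legendre polynomials of $[a_0,a_1]$.
Hence $\sup|\zeta_j|\le C^{k_j}$.
Define the signed measure
\begin{equation}
\nu_j(d\theta)=\lambda_j^{-1}\zeta_j(a)\,w_j(\vartheta)\,da\,d\vartheta .
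\end{equation}
By Eq.~\ref{eq:smooth}, its density is at most $C\lambda_j^{-1/2-\delta}$ in absolute value, for every $\delta>0$.
Since $h^{\otimes k}=a^kw^{\otimes k}$, the moment $\int h^{\otimes k}d\nu_j$ vanishes for $k=0$ and for $2\le k\le k_j$.
For $k=1$ it equals $e_j$.
Eq.~\ref{eq:chaos} and hypercontractivity give
\begin{equation}
\int L_\theta(x)\,\nu_j(d\theta)=x_j+\omega_j(x),\qquad \|\omega_j\|_4\le\frac{C^{k_j}\|\nu_j\|}{\sqrt{k_j!}}\le C\lambda_j^{1/2}\le Cb_j .
\label{eq:isolate}
\end{equation}

Let $G_0$ be the uniform distribution on $\Theta$, and set
\begin{equation}
\alpha_j=\Big(4j^2\sup_\Theta|d\nu_j/dG_0|\Big)^{-1}.
\end{equation}
Whenever $|t_j|\le\alpha_j$ for all $j$, the measure $G_0+\sum_jt_j\nu_j$ is a population whose density relative to $G_0$ lies in $[1/2,3/2]$.
Its mean waveform is $\bar h(G_0)+\sum_jt_je_j$.

The identity $\int h_j\,d\nu_j=1$ implies $\alpha_j\le b_j$.
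Eq.~\ref{eq:smooth} implies $j^2\le C\lambda_j^{-\delta}$, and so $\alpha_j\ge c\lambda_j^{1/2+\delta}$, for every $\delta>0$.
Thus, uniformly over $\lambda_j\ge N^{-2}$,
\begin{equation}
\alpha_j^2=\lambda_jN^{o(1)},\qquad b_j^2=\lambda_jN^{o(1)} .
\label{eq:sizes}
\end{equation}

\subsection{Response of the Samples}

\begin{lemma}
\label{lem:blind}
If two populations satisfy $G-G'=t\nu_j$, then
\begin{equation}
K_S\le\chi^2(Q_G\|Q_{G'})\le Ct^2mb_j^2 .
\end{equation}
The constant does not depend on the reference prior.
\end{lemma}

\begin{proof}
Let $\phi$ be a bounded function of $S$ with mean zero under $Q_{G'}$.
Put $\psi(x)=\E[\phi|x]$ and $\Psi(x)=\E[\phi^2|x]^{1/2}$, so that $|\psi|\le\Psi$.
By Eq.~\ref{eq:isolate},
\begin{equation}
\mathcal E_G\int\phi\,dQ_G=t\int s\,(x_j+\omega_j)\,\psi\,d\gamma .
\label{eq:response}
\end{equation}
The derivative of $\psi$ in a direction $v$ is the conditional covariance of $\phi$ with $\sum_l\langle v,h(\theta_l)\rangle$.
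The samples are conditionally independent, so
\begin{equation}
|\partial_j\psi|\le\sqrt m\,b_j\Psi,\qquad |\partial_v\psi|\le\sqrt m\,R\,\Psi\quad\text{for }|v|=1 .
\end{equation}
We claim that
\begin{equation}
\Big|\int s\,x_j\psi\,d\gamma\Big|\le C\sqrt m\,b_j\int sB\Psi\,d\gamma .
\label{eq:parts}
\end{equation}
Without selection, this is Gaussian integration by parts.

Suppose next that the bank consists of finitely many distinct templates $v_n$.
Condition on the components of $x$ orthogonal to them and to $e_j$, which leaves a finite-dimensional integral.
The undetected region is a convex polyhedron with faces $\mathcal F_n$ and outward normals $v_n$.
Integration by parts gives
\begin{equation}
\int s\,x_j\psi\,d\gamma=\int s\,\partial_j\psi\,d\gamma+\sum_n\langle v_n,e_j\rangle\int_{\mathcal F_n}\psi\,d\gamma_\partial,
\end{equation}
where $\gamma_\partial$ is surface measure weighted by the Gaussian density.
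The templates are normalized waveforms, so $|\langle v_n,e_j\rangle|\le Cb_j$ and $|\langle v_n,x\rangle|\le CB(x)$.

As in Ref.~\cite{Nazarov2003}, consider the prisms $\mathcal F_n+(0,\infty)v_n$.
They are disjoint and lie in the detected region.
The fundamental theorem of calculus along each ray gives
\begin{equation}
\int_{\mathcal F_n}|\psi|\,d\gamma_\partial\le\int_{\mathcal F_n+(0,\infty)v_n}\big(|\partial_{v_n}\psi|+|\langle v_n,x\rangle|\,|\psi|\big)\,d\gamma .
\end{equation}
Summing over $n$ proves Eq.~\ref{eq:parts}, with a constant independent of the bank.
For an infinite bank, take increasing finite subsets with a dense union.
Their detection indicators increase to $s$ almost everywhere, and Eq.~\ref{eq:parts} passes to the limit.

Insert Eq.~\ref{eq:parts} into Eq.~\ref{eq:response}.
The Cauchy--Schwarz inequality and $F_{G'}\ge e^{-B}$ give
\begin{equation}
\Big(\int\phi\,dQ_G\Big)^2\le Ct^2\int sF_{G'}\Psi^2d\gamma\int e^B\big(\sqrt m\,b_jB+|\omega_j|\big)^2d\gamma\le Ct^2mb_j^2\int\phi^2dQ_{G'} .
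\end{equation}
The supremum over $\phi$ gives the bound on $\chi^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $m\ge1$, the hypothesis provides an index $j$ with $\lambda_j\ge N^{-1+\eps}$ and $m\lambda_j\le N^{-\eps}$.
Take $G_\pm=G_0\pm t\nu_j$ with $t^2=N^{-1+\eps/2}$.
Eq.~\ref{eq:sizes} gives $t\le\alpha_j$.
By Lemma~\ref{lem:blind}, the divergence between the two laws of $\mathbf S$ is
\begin{equation}
NK_S\lesssim N^{\eps/2}m\lambda_j\le N^{-\eps/2}.
\end{equation}
Their total variation distance and $I(G;\mathbf S)$ therefore vanish.

On the other hand, the two mean waveforms are $2t$ apart.
Lemma~\ref{lem:capacity} estimates them from the data with mean squared error $N^{-1+o(1)}\ll t^2$.
The data thus identify the sign with probability tending to one, and $I(G;\mathbf X)\to\ln2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Fix $m$.
For signed measures $\nu$ with bounded density, let $\sigma_\nu=\int L_\theta\,d\nu/\Z_{G_0}$, which is a bounded function.
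The functions $\int L_\theta\,d\nu$ span infinitely many dimensions, because their closure in $L^2(\gamma)$ contains every $L_\theta$.
Each is analytic along a template direction, so it vanishes if it vanishes almost everywhere on the detected region.
The $\sigma_\nu$ thus form an infinite-dimensional subspace of $L^2(P_{G_0})$.
This remains true when we impose $\nu(\Theta)=0$ and $\int\sigma_\nu\,dP_{G_0}=0$.

Let $\mathsf T:L^2(P_{G_0})\to L^2(Q_{G_0})$ be conditional expectation given $S$.
The density of $S$ given $x$, relative to $\pi^{\otimes m}$, lies between $e^{-2mB}$ and $e^{2mB}$.
The kernel of $\mathsf T$ is therefore at most $e^{2mB}$ times a constant depending on $m$.
It is square integrable, so $\mathsf T$ is compact.
For any $A>1$, we can then choose $\sigma=\sigma_\nu$ of unit norm with $\|\mathsf T\sigma\|\le A^{-2}$.

For large $N$, $G_\pm=G_0\pm t\nu$ with $t=A/\sqrt N$ are populations.
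They satisfy $P_{G_\pm}=(1\pm t\sigma)P_{G_0}$ and $Q_{G_\pm}=(1\pm t\mathsf T\sigma)Q_{G_0}$.
With equal prior weights, $I(G;\mathbf S)\le Nt^2\|\mathsf T\sigma\|^2\le A^{-2}$.
By Chebyshev's inequality, the sign of $\sum_i\sigma(x^{(i)})$ identifies $G$ with error probability at most $2/A^2$.
For large $A$, Fano's inequality shows that the loss exceeds $1/2$ for all large $N$.
Since $m$ was arbitrary, $m_*(N)\to\infty$.
\end{proof}

\section{Estimating the Mean Waveform}
\label{sec:mean}

We first show that the samples cannot hide more than Theorem~\ref{thm:root} allows.

\begin{lemma}
\label{lem:reverse}
Uniformly over $m\ge1$ and all pairs of populations,
\begin{equation}
|\bar h(G)-\bar h(G')|^2\lesssim K_S+\sqrt{K_S/m}+1/N .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}, it suffices to bound $\tau^2$, and we may assume $\tau^2\ge1/N$.
Let $\nu=G/\mathcal E_G-G'/\mathcal E_{G'}$, so that $u=\int L_\theta\,d\nu$.
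On a $\delta$-grid, define
\begin{equation}
g(\theta)=\frac1{\pi(\theta)}\int\mathsf P(\theta,\theta')\,\nu(d\theta'),\qquad \phi(S)=\frac1m\sum_{l=1}^mg(\theta_l).
\end{equation}
Then $|g|\le C\beta^{-d}$, so the conditional variance of $\phi$ given $x$ is at most $C\beta^{-2d}/m$.
With $r=L_\cdot(x)/\Z_\pi(x)$, its conditional mean is $\psi=\int\mathsf Pr\,d\nu$.
Eqs.~\ref{eq:envelope} and~\ref{eq:projection} give $|\psi-u/\Z_\pi|\le CN^{-2}B_p^{\,p}e^{2B}$.

Since $\int\Z_\pi\,d\gamma=1$, the Cauchy--Schwarz inequality gives $\int su^2/\Z_\pi\,d\gamma\ge\tau^2$.
Hence
\begin{equation}
\int\phi\,d(Q_G-Q_{G'})=\int su\psi\,d\gamma\ge\tau^2-CN^{-2}\ge\tau^2/2 .
\end{equation}
By Lemma~\ref{lem:compare},
\begin{equation}
\int\phi^2\,d(Q_G+Q_{G'})\le C\big(\|u\|_4^2+N^{-4}+\beta^{-2d}/m\big)\lesssim\tau^2+N^{2\delta d}/m .
\end{equation}
The squared Hellinger distance $\int(\sqrt{dQ_G}-\sqrt{dQ_{G'}})^2$ is at most $K_S$.
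Another application of the Cauchy--Schwarz inequality thus gives
\begin{equation}
\Big(\int\phi\,d(Q_G-Q_{G'})\Big)^2\le2K_S\int\phi^2\,d(Q_G+Q_{G'}).
\end{equation}
Combining these bounds, $\tau^4\lesssim K_S(\tau^2+N^{2\delta d}/m)$.
Therefore $\tau^2\lesssim K_S+N^{\delta d}\sqrt{K_S/m}$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
\emph{Upper bounds.}
Lemma~\ref{lem:capacity} gives $\mathrm{MSE}_\mathrm{data}\lesssim1/N$.
For the samples, use $\bar h(\tilde G)$.
Lemmas~\ref{lem:capacity} and~\ref{lem:reverse} and Jensen's inequality bound its mean squared error by $N^{o(1)}[1/N+(Nm)^{-1/2}]$.
The second term dominates when $m\le N$.

\emph{Lower bound for the data.}
Take $G_0\pm cN^{-1/2}\nu_1$ with $c$ small.
By Lemma~\ref{lem:compare} and Eq.~\ref{eq:isolate}, $NK\le1/2$.
The two laws of $\mathbf X$ are then within $1/2$ in total variation, while the mean waveforms are $2cN^{-1/2}$ apart.
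Hence $\mathrm{MSE}_\mathrm{data}\ge c^2/(2N)$.

\emph{Lower bound for the samples.}
Let $\Pi_0$ be the law of
\begin{equation}
G=G_0+\sum_j\xi_j\alpha_j\nu_j
\end{equation}
with independent fair signs $\xi_j$.
Condition on all signs except $\xi_j$, where $\lambda_j\ge N^{-2}$.
By Lemma~\ref{lem:blind} and Eq.~\ref{eq:sizes}, the two remaining laws of $\mathbf S$ have divergence
\begin{equation}
NK_S\lesssim Nm\lambda_j^2 .
\label{eq:sign}
\end{equation}
Fix $\eta\in(0,1/2)$.
The spectrum is gapless, so some $j$ has $\lambda_j=(Nm)^{-1/2}N^{-\eta+o(1)}$, uniformly in $m\le N$.
For this $j$ the divergence in Eq.~\ref{eq:sign} vanishes.
The Bayes risk for $\langle e_j,\bar h(G)\rangle$ is therefore at least $(1-o(1))\alpha_j^2=(Nm)^{-1/2}N^{-\eta+o(1)}$.
Since $\eta$ is arbitrary, this proves the bound on the Bayes risk and completes Eq.~\ref{eq:root}.

\emph{Divergence of the loss.}
Let $m\le N^{1-\eps}$, and define $\mathcal J=\{j:N^{-1+\eps/8}\le\lambda_j\le N^{-1+\eps/4}\}$.
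Gaplessness gives $|\mathcal J|\to\infty$, and Eq.~\ref{eq:smooth} gives $|\mathcal J|\lesssim1$.
Write $\xi_{\mathcal J}$ for the signs in $\mathcal J$ and $\xi_{-j}$ for all signs other than $\xi_j$.
The signs are independent, so Eq.~\ref{eq:sign} gives
\begin{equation}
I(\xi_{\mathcal J};\mathbf S)\le\sum_{j\in\mathcal J}I(\xi_j;\mathbf S|\xi_{-j})\lesssim N^{-\eps/2}.
\end{equation}
The data estimate $\bar h(G)$ with mean squared error $N^{-1+o(1)}$, whereas $\alpha_j^2\ge N^{-1+\eps/8-o(1)}$ throughout $\mathcal J$.
They therefore recover all of $\xi_{\mathcal J}$ with probability tending to one.
By Fano's inequality, $I(\xi_{\mathcal J};\mathbf X)\ge(1-o(1))|\mathcal J|\ln2$.
Since $\xi_{\mathcal J}$ is a function of $G$,
\begin{equation}
\loss_{\Pi_0}(N,m)\ge I(\xi_{\mathcal J};\mathbf X|\mathbf S)=I(\xi_{\mathcal J};\mathbf X)-I(\xi_{\mathcal J};\mathbf S)\longrightarrow\infty . \qedhere
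\end{equation}
\end{proof}

\end{document}
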